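# Preserving entanglement saves copies in private purity testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum local differential privacy (QLDP) limits what a channel reveals about its input. Bhalerao, Nuradha and Leditzky showed that an $\varepsilon$-QLDP channel on $\mathbb C^d$ breaks entanglement when $\varepsilon\le\log\frac d{d-1}$, and that purity testing from its outputs then needs $\Omega(d^2)$ copies. We determine how far this bound can be raised when one channel is applied to every copy and the learner has unlimited quantum memory. For $\varepsilon\le d^{-1/2}$, the best channel needs $\Theta(\sqrt d/\varepsilon^2)$ copies, which is $\Theta(d^{5/2})$ at the threshold. For all $\varepsilon\le1$, the best entanglement-breaking channel needs $\sqrt d/\varepsilon^2+d^{3/2}/\varepsilon$ copies and the best private measurement needs $d^{3/2}/\varepsilon^2$, both up to logarithmic factors. With shared randomness, we determine these two rates up to constants. For fixed channels and $\varepsilon\le1$, breaking entanglement costs a bounded factor in copies exactly when $\varepsilon d$ is bounded. We also find the optimal high-privacy rate for bipartite product testing with a global channel and a fixed number of parties. Our main tool is a purity-testing lower bound valid for every quantum channel.

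## I. Introduction

A learner who receives only privatized copies of a quantum state needs more of them. How many more depends on the privatizing channel. The channel may report a measurement outcome, prepare a new state from such an outcome, or act coherently. We compare these options for the task of deciding whether a state is pure or maximally mixed.

Without privacy, this task takes $O(1)$ copies with quantum memory and $\Theta(\sqrt d)$ without it [2]. Bhalerao, Nuradha and Leditzky [1] proved that every $\varepsilon$-QLDP channel is entanglement-breaking (EB) when
$$\varepsilon\le\varepsilon_d:=\log\frac d{d-1}.$$
They also proved an $\Omega(\varepsilon^{-2})$ lower bound for purity testing and bipartite product testing, which gives $\Omega(d^2)$ at $\varepsilon_d$. That argument compares just two inputs, and [1] gives no matching protocols. This leaves open the true rates, and whether the threshold $\varepsilon_d$ affects them.

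Purity testing is known to be hard under local depolarizing noise [3]. It is also hard with quantum statistical queries [4], a model closely related to private measurements [5]. For classical inputs, quantum outputs improve private error exponents by constant factors [6, 7]. For state certification, Butucea, Johannes and Stein found the optimal rate with fixed gentle measurements, which are private [8].

Our lower bounds use the $\chi^2$ method of Acharya, Canonne and Tyagi [9]. It gives the rates $d/\varepsilon^2$ and $d^{3/2}/\varepsilon^2$ for classical private uniformity testing with and without shared randomness [10]. The method was extended to measurements in [11] and to quantum outputs in [12, 13]. Against a fixed channel, these arguments perturb the null hypothesis inside a linear subspace that the channel transmits poorly. Such perturbations do not produce pure states, so we need a different construction.

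### A. Main results

**Optimal rates.** Table I summarizes Theorem V.1. At $\varepsilon=\varepsilon_d$, the bound $\Omega(4^n)$ of [1] for $n$ qubits improves to $\Omega(2^{5n/2})$ and no further.

| Class of $\varepsilon$-QLDP channels | Fixed channel | Shared randomness |
|---|---|---|
| All, $\varepsilon\le d^{-1/2}$ | $\Theta(\sqrt d/\varepsilon^2)$ | $\Theta(\sqrt d/\varepsilon^2)$ |
| Entanglement-breaking, $\varepsilon\le1$ | $\tilde\Theta(\sqrt d/\varepsilon^2+d^{3/2}/\varepsilon)$ | $\Theta(\sqrt d/\varepsilon^2+d/\varepsilon^{3/2})$ |
| Measurements, $\varepsilon\le1$ | $\tilde\Theta(d^{3/2}/\varepsilon^2)$ | $\Theta(d/\varepsilon^2)$ |

*Table I. Copies needed for purity testing with the best channel in each class. In $\tilde\Theta$, the lower bound loses a factor $\log^{5/2}(2d)$. The fixed-channel model is that of [1].*

**The threshold marks where entanglement starts to help.** For fixed channels and $\varepsilon\le1$, EB channels are optimal up to constants if and only if $\varepsilon=O(1/d)$ (Corollary V.2). At $\varepsilon=d^{-1/2}$ they need $\tilde\Theta(d^2)$ copies, whereas a channel whose Choi state has positive partial transpose (PPT) needs only $\Theta(d^{3/2})$.

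**A lower bound for every channel.** We associate to each channel a $d\times d$ matrix $W$ and show that purity testing needs $\Omega\big(d^2/(\|W\|_2\log^{5/2}(2d))\big)$ copies (Theorem III.2). The proof constructs an isotropic, strongly log-concave random vector on which many prescribed quadratic forms are nearly constant.

**Applications.** Consider bipartite product testing on $(\mathbb C^q)^{\otimes n}$ with $n$ fixed and one global channel at the threshold. The optimal rate is $\Theta(q^{2n+\lfloor n/2\rfloor/2})$, compared with $\Omega(q^{2n})$ in [1]. For purity testing with a fixed $(\log2)$-QLDP channel on each of $n$ qubits, we raise the lower bound of [1] from $\Omega(2^{n/2})$ to $\Omega(2.12^n)$.

### B. Structure of the paper

Section II defines the models and lists the tools we quote. Section III proves the general lower bounds, and Section IV constructs the private channels. Section V derives the rates and the applications. Section VI records what remains open.

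## II. Background

### A. Notation

We assume $d\ge2$ and write $\pi=I/d$ and $\Delta(\rho,\rho')=\frac12\|\rho-\rho'\|_1$. Logarithms are natural, and $c,C$ are positive universal constants.

Let $\mathsf H$ be the real space of Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}[XY]$. Traces, Schatten norms and positivity of linear maps on $\mathsf H$ refer to this Euclidean structure. For such a map $L$ and any orthonormal basis $(E_i)$ of $\mathsf H$, put
$$W(L)=\sum_iE_i\,L(E_i).$$
This matrix does not depend on the basis. If $L=\sum_i|K_i\rangle\langle K_i|$, then $W(L)=\sum_iK_i^2$, so $\operatorname{Tr}W(L)=\operatorname{Tr}L$. Also $W(\mathrm{id})=dI$.

### B. Private purity testing

A channel $\mathcal N$ is $\varepsilon$-QLDP if $\mathcal N(\rho)\le e^\varepsilon\mathcal N(\rho')$ for all states $\rho,\rho'$ [14]. It is EB exactly when $\mathcal N(X)=\sum_y\operatorname{Tr}[F_yX]\,\omega_y$ for a POVM $(F_y)$ and states $\omega_y$ [15]. We call it a *measurement* if one can take $\omega_y=|y\rangle\langle y|$ for an orthonormal family. Output dimensions are finite but unrestricted.

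A purity tester receives $\mathcal N(\rho)^{\otimes T}$, where $\rho$ is pure or equals $\pi$. Using any joint measurement, it must identify the case with probability at least $2/3$ for every such $\rho$.

For $\mathcal C\in\{\mathrm{all},\mathrm{EB},\mathrm{meas}\}$, let $T^{\rm fix}_{\mathcal C}$ be the least $T$ achievable by an $\varepsilon$-QLDP channel in that class. Define $T^{\rm rand}_{\mathcal C}$ in the same way, except that the channel is drawn once at random, independently of $\rho$, and revealed to the tester. Every possible draw must be $\varepsilon$-QLDP and belong to the class. Clearly $T^{\rm rand}_{\mathcal C}\le T^{\rm fix}_{\mathcal C}$.

### C. Standard inequalities

For states $\omega$ and $\sigma>0$, the quantum $\chi^2$ inequality [16] is
$$\|\omega-\sigma\|_1^2\le\operatorname{Tr}[\omega\sigma^{-1/2}\omega\sigma^{-1/2}]-1.\tag{2.1}$$

For a probability density proportional to $e^{-U}$, with $U$ smooth and $U''>0$, the Brascamp–Lieb inequality [17] is
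$$\operatorname{Var}f\le\mathbb E\sup_{h\ne0}\frac{df(h)^2}{U''[h]}.\tag{2.2}$$
Here $U''[h]$ is the second derivative in direction $h$. We use it on $\mathbb C^d\cong\mathbb R^{2d}$.

Let $G$ be an $M\times N$ matrix and $g\in\mathbb R^N$ a vector, both with independent standard Gaussian entries. For bounded $\mathcal S\subset\mathbb R^N$, the matrix deviation inequality [18, Theorem 9.1.1] is
$$\mathbb E\sup_{z\in\mathcal S}\Big||Gz|-\sqrt M\,|z|\Big|\le C\,\mathbb E\sup_{z\in\mathcal S}|\langle g,z\rangle|.\tag{2.3}$$

## III. Lower bounds for an arbitrary channel

We first encode the channel in a quadratic form $Q$. Haar-random states give a lower bound in terms of $\|Q\|_2$. For a fixed channel we then do better, by suppressing the fluctuations of the random state in the directions where $Q$ is large.

Let $\sigma=\mathcal N(\pi)$. Since $\mathcal N(\rho)\le d\sigma$, we may restrict the output to the support of $\sigma$. Define
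$$\mathcal R(X)=\sigma^{-1/2}\mathcal N(X)\sigma^{-1/2}-\operatorname{Tr}[X]I,\qquad\kappa=\max_\rho\|\mathcal R(\rho)\|_\infty,$$
$$\langle X,QY\rangle=\operatorname{Tr}[\sigma^{1/2}\mathcal R(X)\sigma^{1/2}\mathcal R(Y)]=\operatorname{Tr}[\mathcal N(X)\mathcal R(Y)],\qquad W=W(Q).$$
Then $Q\ge0$ and $Q(I)=0$. We assume $Q\ne0$, since otherwise the channel is constant.

For independent, identically distributed random states $\psi,\psi'$, inequality (2.1) gives
$$\big\|\mathbb E\,\mathcal N(\psi)^{\otimes T}-\sigma^{\otimes T}\big\|_1^2\le\mathbb E\big(1+\langle\psi,Q\psi'\rangle\big)^T-1\le\mathbb E\,e^{T\langle\psi,Q\psi'\rangle}-1.\tag{3.1}$$
The last step is valid because $1+\langle\psi,Q\psi'\rangle$ is the trace of a product of two positive matrices.

**Lemma III.1.** *If $\mathcal N$ is $\varepsilon$-QLDP, then*
$$\kappa\le\frac{(d-1)(e^\varepsilon-1)}{e^\varepsilon+d-1}\le e^\varepsilon-1.\tag{3.2}$$
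*Moreover:*

*(a) Every channel satisfies $\|Q\|_\infty\le d\kappa^2$ and $\operatorname{Tr}Q\le d(d+1)\kappa^2$.*

*(b) Every EB channel satisfies $\|W\|_2\le\kappa\sqrt d$.*

*(c) Every measurement satisfies $\|W\|_2\le\kappa^2\sqrt d$.*

*Proof.* For pure $\psi$, write $d\sigma=\mathcal N(\psi)+(d-1)\mathcal N\big(\frac{I-\psi}{d-1}\big)$. Privacy gives
$$\frac{d\,\sigma}{1+(d-1)e^{\varepsilon}}\le\mathcal N(\psi)\le\frac{d\,\sigma}{1+(d-1)e^{-\varepsilon}}.$$
The upper coefficient is at least as far from $1$ as the lower one. Convexity now gives (3.2).

(a) The spectral decomposition of $X\in\mathsf H$ gives $\|\mathcal R(X)\|_\infty\le\kappa\|X\|_1$. Hence $\langle X,QX\rangle\le\kappa^2\|X\|_1^2\le d\kappa^2\|X\|_2^2$. For Haar-random $\psi$, the second-moment formula and $Q(I)=0$ give $\operatorname{Tr}Q=d(d+1)\,\mathbb E\langle\psi,Q\psi\rangle\le d(d+1)\kappa^2$.

(b) Define $B_y\in\mathsf H$ by $\langle B_y,Y\rangle=\operatorname{Tr}[\omega_y\mathcal R(Y)]$, so that $\|B_y\|_\infty\le\kappa$. Then $Q=\sum_y|F_y\rangle\langle B_y|$ and $W=\sum_yB_yF_y$. By Cauchy–Schwarz,
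$$\|W\|_2^2=\sum_y\operatorname{Tr}[F_y^{1/2}WB_yF_y^{1/2}]\le\Big(\sum_y\operatorname{Tr}[F_yW^2]\Big)^{1/2}\Big(\sum_y\operatorname{Tr}[F_yB_y^2]\Big)^{1/2}\le\|W\|_2\,\kappa\sqrt d.$$

(c) Here $\mathcal R(X)$ is diagonal with entries $\langle B_y,X\rangle$. Thus $Q=\sum_y\sigma_{yy}|B_y\rangle\langle B_y|$ and $0\le W=\sum_y\sigma_{yy}B_y^2\le\kappa^2I$. ∎

The rest of this section proves the following theorem, which does not assume privacy.

**Theorem III.2.** *There is a universal $c>0$ such that every channel satisfies*
$$\Delta\big(\mathbb E\,\mathcal N(\psi)^{\otimes T},\ \mathcal N(\pi)^{\otimes T}\big)\le\tfrac1{50}\tag{3.3}$$
*in each of the following cases:*

*(a) $T\le cd^2/\|Q\|_2$, and $\psi$ is a Haar-random pure state.*

*(b) $T\le cd^2/(\|W\|_2\log^{5/2}(2d))$, and $\psi$ has a suitable distribution on pure states that depends on $\mathcal N$.*

### A. A second-moment bound

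Call a random vector $x\in\mathbb C^d$ *regular* if $\mathbb E\,xx^\dagger=I$ and its density is proportional to $e^{-U}$, where $U$ is smooth, invariant under $x\mapsto e^{i\theta}x$, and satisfies $U''[h]\ge|h|^2$. In the rest of this section, write
$$X=xx^\dagger-I,\qquad\delta=10^{-4},\qquad d_0=16/\delta.$$

**Lemma III.3.** *Let $d\ge d_0$, let $x$ be regular, and let $Q'\ge Q$. Suppose that $\Pr(\|Q'X\|_2>R)\le\delta$. Then $\psi=xx^\dagger/|x|^2$ satisfies (3.3) whenever $T\le\delta d^2/(32R)$.*

*Proof.* Take $B\in\mathsf H$ with $\|B\|_2\le1/4$, and let $F(s)=\log\mathbb Ee^{s\langle B,X\rangle}$ for $|s|\le1$. The measure tilted by $e^{s\langle B,X\rangle}$ is phase invariant, and its potential has Hessian at least $1/2$. Applying (2.2) to linear functions gives $\mathbb E_s|\langle u,x\rangle|^2\le4|u|^2$. A second application gives
$$F''(s)=\operatorname{Var}_s\langle x,Bx\rangle\le8\,\mathbb E_s|Bx|^2\le32\|B\|_2^2.$$
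Since $F(0)=F'(0)=0$, we get $F(\pm1)\le1$, and so $\mathbb Ee^{|\langle B,X\rangle|}\le2e$. Rescaling and Jensen's inequality yield
$$\mathbb Ee^{|\langle B,X\rangle|}\le(2e)^{\delta/2}\le e^\delta\qquad\text{if }\|B\|_2\le\delta/8.\tag{3.4}$$

By (2.2), $\operatorname{Var}|x|^2\le4d$. The event $\mathcal E=\{|x|^2\ge d/2,\ \|Q'X\|_2\le R\}$ therefore has probability at least $1-2\delta$. Let $x,x'$ be independent samples conditioned on $\mathcal E$, and put $z=X/|x|^2$. Since $Q(I)=0$, we have $\langle\psi,Q\psi'\rangle=\langle z,Qz'\rangle$.

With $m_k=\mathbb E_{\mathcal E}\,z^{\otimes k}$, we have
$$\mathbb E_{\mathcal E}\langle z,Qz'\rangle^k=\langle m_k,Q^{\otimes k}m_k\rangle\le\langle m_k,(Q')^{\otimes k}m_k\rangle=\mathbb E_{\mathcal E}\langle z,Q'z'\rangle^k.$$
Sum the exponential series. Then fix $x'$ and use (3.4) with $B=4TQ'X'/d^2$. This gives
$$\mathbb E_{\mathcal E}\,e^{T\langle z,Qz'\rangle}\le\mathbb E_{\mathcal E}\,e^{4T|\langle X,Q'X'\rangle|/d^2}\le\frac{e^\delta}{1-2\delta}\le1+4\delta.$$
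By (3.1), the conditioned ensemble has trace distance at most $\sqrt\delta$ from $\sigma^{\otimes T}$. Removing the conditioning adds at most $2\delta$. ∎

### B. Suppressing many quadratic forms at once

For a standard complex Gaussian vector, $X$ has identity covariance on $\mathsf H$. The next lemma bounds the covariance by $9L^{-1}$, outside a rare event, while keeping $x$ regular.

Barvinok and Rudelson [19] used a condition on $\|\sum_iE_i^2\|_\infty$ to solve systems of quadratic equations exactly. Their condition scales inversely with the number of equations. Ours is logarithmic in the dimension, and yields a distribution of approximate solutions. Step 3 adapts the symmetrization argument of Huang and Tropp [20].

**Lemma III.4.** *Let $d\ge d_0$ and $\alpha=1/(1000\log d)$. Let $L>0$ be a map on $\mathsf H$ with $W(L)\le\alpha^2I$. There are a regular vector $x$ and an event $\mathcal G$ of probability at least $1-d^{-6}$ such that*
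$$\mathbb E\big[\mathbf 1_{\mathcal G}\langle B,X\rangle^2\big]\le9\,\langle B,L^{-1}B\rangle\qquad\text{for all }B\in\mathsf H.$$

*Proof.* Diagonalize $L=\sum_i\mu_i|E_i\rangle\langle E_i|$. Then $\sum_i\mu_iE_i^2\le\alpha^2I$ and $\|L\|_\infty\le\operatorname{Tr}L\le d\alpha^2$. We would like to add the penalty $\frac12\langle X,LX\rangle$ to a Gaussian potential, but this penalty is not convex in $x$. We therefore cap its gradient in operator norm.

*Step 1: the potential.* Put $r=1/10$ and $\nu=d^{-3}$, and define
$$V(X)=\max_{A\in\mathsf H,\ \|A\|_\infty<r}\Big\{\langle A,X\rangle-\tfrac12\langle A,L^{-1}A\rangle+\nu\log\det(r^2I-A^2)\Big\}.$$
The objective is strictly concave and tends to $-\infty$ at the boundary. Its unique maximizer $A=A(X)$ satisfies
$$X=L^{-1}A+Z,\qquad Z=2\nu A(r^2I-A^2)^{-1}.\tag{3.5}$$
The objective has Hessian at most $-L^{-1}$. By the inverse function theorem, $V$ is smooth, with $\nabla V=A$ and $0<V''\le L$.

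For $\Lambda\in\mathsf H$ with $\|\Lambda-I\|_\infty\le1/4$, give $x$ the density proportional to $e^{-U_\Lambda}$, where
$$U_\Lambda(x)=\langle x,\Lambda x\rangle+V(xx^\dagger-I).$$
This potential is phase invariant. With $Jh=hx^\dagger+xh^\dagger$,
$$U_\Lambda''[h]=2\langle h,(\Lambda+A)h\rangle+\langle Jh,V''Jh\rangle\ge|h|^2+\langle Jh,V''Jh\rangle.$$
Suppose $df(h)=\operatorname{Re}\langle w,h\rangle+\langle B,V''Jh\rangle$, where $w$ and $B$ may depend on $x$. Cauchy–Schwarz, (2.2) and $V''\le L$ give
$$\operatorname{Var}f\le\mathbb E\big[|w|^2+\langle B,LB\rangle\big].\tag{3.6}$$
In particular, for a smooth function of $A$ alone,
$$\operatorname{Var}f(A)\le\mathbb E\sum_i\mu_i\big(\partial_{E_i}f(A)\big)^2.\tag{3.7}$$

*Step 2: choosing $\Lambda$.* Let $u$ be a unit vector. The functions $\operatorname{Re}\langle u,x\rangle$ and $\operatorname{Re}\langle u,Ax\rangle$ are odd, so they have mean zero. By (3.6), the first has variance at most $1$. For the second, take $w=Au$ and $B=(xu^\dagger+ux^\dagger)/2$. Its variance is at most
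$$r^2+\sum_i\mu_i\,\mathbb E(\operatorname{Re}\langle E_iu,x\rangle)^2\le r^2+\sum_i\mu_i|E_iu|^2\le r^2+\alpha^2.$$
The same bounds hold for the imaginary parts. Cauchy–Schwarz then shows that $S_\Lambda=\mathbb E[Axx^\dagger]$ satisfies $\|S_\Lambda\|_\infty\le2\sqrt{r^2+\alpha^2}\le1/4$.

Since $\|\nabla V\|_\infty<r$, the densities have Gaussian tails uniformly in $\Lambda$. Hence $\Lambda\mapsto I-(S_\Lambda+S_\Lambda^\dagger)/2$ is a continuous map of the ball $\|\Lambda-I\|_\infty\le1/4$ into itself. Let $\Lambda$ be a fixed point, which exists by Brouwer's theorem.

Write $\Sigma=\mathbb E\,xx^\dagger$. Since $\partial U_\Lambda/\partial\bar x=(\Lambda+A)x$, integration by parts gives $\Lambda\Sigma+S_\Lambda=I$. Taking Hermitian parts yields $\Lambda(\Sigma-I)+(\Sigma-I)\Lambda=0$. As $\Lambda>0$, this forces $\Sigma=I$. Thus $x$ is regular.

*Step 3: $A$ concentrates.* Let $\bar A=\mathbb EA$, and let $Y=A-A'$ for an independent copy $A'$. Choose an odd integer $p\in[7\log d,8\log d]$. By symmetry, $\mathbb EY^p=0$.

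For real $a,b$, convexity gives $\big(\frac{a^p-b^p}{a-b}\big)^2\le\frac{p^2}2(a^{2p-2}+b^{2p-2})$. Working in an eigenbasis of $Y$, we obtain $\|\partial_EY^p\|_2^2\le p^2\operatorname{Tr}[Y^{2p-2}E^2]$. Apply the Efron–Stein inequality and (3.7) to each coordinate of $Y^p$, and sum:
$$\mathbb E\operatorname{Tr}Y^{2p}\le2p^2\,\mathbb E\operatorname{Tr}[Y^{2p-2}W(L)]\le2p^2\alpha^2\,\mathbb E\operatorname{Tr}Y^{2p-2}.$$
Hölder's inequality gives $\mathbb E\operatorname{Tr}Y^{2p}\le d(2p^2\alpha^2)^p$. By Jensen's inequality, this also bounds $\mathbb E\|A-\bar A\|_\infty^{2p}$. For $\mathcal G=\{\|A-\bar A\|_\infty\le r/4\}$, we get
$$\Pr(\mathcal G^c)\le d\,(3200\,p^2\alpha^2)^p\le de^{-p}\le d^{-6}.$$

*Step 4: $\bar A$ is small.* Take expectations in (3.5) and use $\mathbb EX=0$:
$$\langle\bar A,L^{-1}\bar A\rangle=-\mathbb E\langle\bar A,Z\rangle.$$
If $a_j$ are the eigenvalues of $A$, then
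$$r\|Z\|_1-\langle A,Z\rangle=\sum_j\frac{2\nu|a_j|}{r+|a_j|}\le\nu d.$$
Also, (3.5) gives $\langle A,Z\rangle\le\langle A,X\rangle\le r\|X\|_1$. Consequently,
$$\langle\bar A,Z\rangle\ge\begin{cases}\langle A,Z\rangle-\frac r4\|Z\|_1\ge-\nu d&\text{on }\mathcal G,\\[2pt]-r\|Z\|_1\ge-r\|X\|_1-\nu d&\text{on }\mathcal G^c.\end{cases}$$
Since $\mathbb E\|X\|_1^2\le\mathbb E(|x|^2+d)^2\le9d^2$, it follows that
$$\langle\bar A,L^{-1}\bar A\rangle\le\nu d+3rd\cdot d^{-3}\le2d^{-2}.$$
Thus $\|\bar A\|_2^2\le2\alpha^2/d$, and in particular $\|\bar A\|_\infty\le r/4$. On $\mathcal G$ we therefore have $\|A\|_\infty\le r/2$. This gives $\|Z\|_\infty\le14\nu$ and $\langle Z,LZ\rangle\le196\,d^2\alpha^2\nu^2\le1$.

*Step 5: conclusion.* By (3.5),
$$\langle B,X\rangle=\langle L^{-1}B,A-\bar A\rangle+\langle B,L^{-1}\bar A\rangle+\langle B,Z\rangle.$$
The first term has second moment at most $\langle B,L^{-1}B\rangle$, by (3.7). On $\mathcal G$, the square of each other term obeys the same bound, by Step 4 and Cauchy–Schwarz. ∎

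### C. Proof of Theorem III.2

If $d<d_0$, both claims follow from (3.1) after decreasing $c$. Indeed, $\langle\psi,Q\psi'\rangle\le\|Q\|_2\le\operatorname{Tr}W\le\sqrt d\,\|W\|_2$. Assume now that $d\ge d_0$.

(a) A standard complex Gaussian vector is regular and satisfies $\mathbb E\|QX\|_2^2=\|Q\|_2^2$. Apply Lemma III.3 with $Q'=Q$ and $R=\|Q\|_2/\sqrt\delta$.

(b) Lemma III.4 needs an operator-norm bound, whereas we control only $w=\|W\|_2$. We therefore split $Q$ according to the eigenvalues $w_1,\dots,w_d$ of $W$.

Put $\ell=1+\lceil\frac12\log_2d\rceil$ and $t_s=2^sw/\sqrt d$ for $0\le s<\ell$. Let $s(a)$ be the least $s$ with $w_a\le t_s$, so that $t_{s(a)}\le t_0+2w_a$. Let $P_s$ be the spectral projection of $W$ for $[0,t_s]$, with $P_{-1}=0$. The maps
$$\Pi_s(K)=P_sKP_s-P_{s-1}KP_{s-1}$$
are mutually orthogonal projections on $\mathsf H$ with sum $\mathrm{id}$. In an eigenbasis of $W$, the map $\Pi_s$ keeps the entries $(a,b)$ with $\max\{s(a),s(b)\}=s$. Set $Q_s=\Pi_sQ\Pi_s$. Cauchy–Schwarz gives
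$$Q\le Q':=\ell\sum_sQ_s.$$

Write $Q=\sum_i|K_i\rangle\langle K_i|$. The inequalities $(K-K')^2\le2K^2+2K'^2$ and $(PKP)^2\le PK^2P$ give
$$W(Q_s)=\sum_i(\Pi_sK_i)^2\le2P_sWP_s+2P_{s-1}WP_{s-1}\le4t_sI.$$
Counting matrix entries gives $\operatorname{Tr}Q_s\le2\sum_{a:\,s(a)=s}w_a$. Hence
$$\sum_st_s\operatorname{Tr}Q_s\le2\sum_a(t_0+2w_a)w_a\le6w^2.$$

The map
$$L=\frac{\alpha^2}{2d}\,\mathrm{id}+\frac{\alpha^2}{8\ell}\sum_s\frac{Q_s}{t_s}$$
satisfies $W(L)\le\alpha^2I$ and commutes with every $Q_s$. For the vector from Lemma III.4,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Q'X\|_2^2\big]\le9\operatorname{Tr}[Q'L^{-1}Q']\le\frac{72\,\ell^3}{\alpha^2}\sum_st_s\operatorname{Tr}Q_s\le\frac{432\,\ell^3w^2}{\alpha^2}.$$
By Markov's inequality, Lemma III.3 applies with $R=Cw\log^{5/2}d$. ∎

## IV. Optimal private channels

Our channels take the expectation values of $m$ random observables and store them in $m$ anticommuting observables, as in Tsirelson's embedding of Euclidean space. For $m\le d$, privacy permits a signal strength of order $\varepsilon$, independently of $m$. The resulting map is completely positive for $m\le\varepsilon^{-2}$ and EB for $m\le\varepsilon^{-1}$.

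The tester uses a two-copy statistic of the kind used for state certification in [21].

**Lemma IV.1.** *Let $\Gamma_1,\dots,\Gamma_M$ be traceless Hermitian matrices on $\mathbb C^b$ with $\operatorname{Tr}[\Gamma_i\Gamma_j]=b\,\delta_{ij}$. Suppose that $\omega=(I+\sum_iv_i\Gamma_i)/b$ is a state with $\omega\le2I/b$. For $T\ge2$, there is an observable, independent of $v$, whose mean in $\omega^{\otimes T}$ is $|v|^2$ and whose variance is at most $16M/T^2+8|v|^2/T$.*

*Proof.* Average $H=\sum_i\Gamma_i\otimes\Gamma_i$ over all $\binom T2$ pairs of copies. The mean is $|v|^2$, and disjoint pairs are uncorrelated. For equal and overlapping pairs,
$$\operatorname{Tr}[\omega^{\otimes2}H^2]\le4M,\qquad\operatorname{Tr}[\omega^{\otimes3}H_{12}H_{13}]=\operatorname{Tr}\Big[\omega\Big(\sum_iv_i\Gamma_i\Big)^2\Big]\le2|v|^2.$$
Each pair overlaps $2(T-2)$ others, which gives the bound. ∎

**Theorem IV.2.** *Fix $\zeta\in(0,1)$. Let $1\le m\le d$ be an integer and let $0<\varepsilon\le m^{-1/2}$. For every state $\rho$, one can estimate $\operatorname{Tr}\rho^2$ within $\zeta$, with probability at least $2/3$, from*

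*(a) $O_\zeta\big(d/(\varepsilon^2\sqrt m)\big)$ outputs of a randomly drawn $\varepsilon$-QLDP channel, or*

*(b) $O_\zeta\big(d^{3/2}/(\varepsilon^2m)\big)$ outputs of one fixed $\varepsilon$-QLDP channel that does not depend on $\rho$.*

*The channels are PPT. They are EB if $\varepsilon\le1/m$, and they are measurements if $m=1$.*

*Proof.* Let $g_0$ be a large integer depending on $\zeta$. Put $g=g_0$ in case (a) and $g=g_0\lceil d/m\rceil$ in case (b). Then $M=gm\le2g_0d$. For $j\le g$ and $k\le m$, take independent standard Gaussian elements $G_{jk}$ of $\mathsf H$, and set
$$P_{jk}=\frac{G_{jk}-\operatorname{Tr}[G_{jk}]\,\pi}{\sqrt d},\qquad a(\rho)=\big(\operatorname{Tr}[P_{jk}\rho]\big)_{j,k},\qquad u(\rho)=\frac dM|a(\rho)|^2.$$
We use the standard estimate $(\mathbb E\|G_{jk}\|_\infty^{2d})^{1/(2d)}\le C\sqrt d$. It follows from $\mathbb E\|G_{jk}\|_\infty=O(\sqrt d)$ and Gaussian concentration.

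*The signal.* Apply (2.3) to the set of matrices $\rho-\pi$, which have trace norm at most $2$. With probability at least $0.99$,
$$\sup_\rho\Big||a(\rho)|-\sqrt{M/d}\,\|\rho-\pi\|_2\Big|\le C.\tag{4.1}$$
On this event, $|a(\rho)|\le K$ for all $\rho$, where $K$ depends only on $\zeta$. In particular, $\|P_{jk}\|_\infty\le K$. For large $g_0$ we also have
$$\big|u(\rho)-\|\rho-\pi\|_2^2\big|\le\zeta/2.\tag{4.2}$$
In case (b), (4.1) gives this for all $\rho$ simultaneously, because $M\ge g_0d$. In case (a), it holds with probability at least $0.99$ for each $\rho$, because $u(\rho)$ has the law of $\|\rho-\pi\|_2^2\,\chi_M^2/M$.

*The channel.* Let $\gamma_k=\mathsf X^{\otimes(k-1)}\otimes\mathsf Z\otimes I^{\otimes(m-k)}$, where $\mathsf X,\mathsf Z$ are Pauli matrices. The $\gamma_k$ anticommute, so $\|\sum_kb_k\gamma_k\|_\infty=|b|$ for $b\in\mathbb R^m$. With $\lambda=\varepsilon/(3K)$, define the trace-preserving map
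$$\mathcal N(Y)=\frac1{g2^m}\sum_j|j\rangle\langle j|\otimes\Big(\operatorname{Tr}[Y]\,I+\lambda\sum_k\operatorname{Tr}[P_{jk}Y]\,\gamma_k\Big).$$
The image of each state lies between $1-\varepsilon/3$ and $1+\varepsilon/3$ times the maximally mixed state. The ratio of these numbers is at most $1+\varepsilon\le e^\varepsilon$, which proves privacy.

*Complete positivity.* The blocks of the Choi matrix are proportional to $I+\lambda\sum_kP_{jk}^{\mathsf T}\otimes\gamma_k$. We bound them by a moment comparison of the type in [22]. In Wick's expansion of $\mathbb E\operatorname{Tr}(\sum_kG_{jk}\otimes\gamma_k)^{2d}$, each pairing has the same nonnegative weight as in $\mathbb E\operatorname{Tr}G_{11}^{2d}$. This weight multiplies a sum of $m^d$ traces of unitaries on $\mathbb C^{2^m}$. Therefore
$$\mathbb E\Big\|\sum_kG_{jk}\otimes\gamma_k\Big\|_\infty^{2d}\le2^mm^d\,\mathbb E\operatorname{Tr}G_{11}^{2d}\le(C\sqrt{md})^{2d},$$
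where we used $m\le d$.

Transposition preserves the law of $G_{jk}$. Removing its independent trace part cannot increase the moment, by Jensen's inequality. Markov's inequality and a union bound over the $g\le g_0d$ blocks now show, after enlarging $K$, that
$$\max_j\Big\|\sum_kP_{jk}^{\mathsf T}\otimes\gamma_k\Big\|_\infty\le K\sqrt m\tag{4.3}$$
with probability at least $0.99$. Since $\lambda K\sqrt m\le1/3$, the Choi matrix is positive. It is PPT because $\gamma_k^{\mathsf T}=\gamma_k$.

In case (b), fix a draw satisfying (4.1) and (4.3). In case (a), replace any draw that violates them by a constant measurement.

*Breaking entanglement.* Suppose $\varepsilon\le1/m$. Measure the POVM with the $2M$ elements $(I\pm P_{jk}/K)/(2M)$. On outcome $(j,k,\pm)$, prepare $|j\rangle\langle j|\otimes(I\pm\lambda mK\gamma_k)/2^m$. These are states because $\lambda mK\le1/3$, and summing over outcomes recovers $\mathcal N$. If $m=1$, all outputs are diagonal, so $\mathcal N$ is a measurement.

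*Estimation.* Apply Lemma IV.1 with $\Gamma_{jk}=\sqrt g\,|j\rangle\langle j|\otimes\gamma_k$. Then $|v|^2=\beta u(\rho)$, where $\beta=\lambda^2m/d$, and $u(\rho)\le2$ by (4.2). By Chebyshev's inequality, $T=O_\zeta(\sqrt M/\beta)$ copies estimate $u(\rho)$ within $\zeta/2$ with probability $0.9$. Finally, $\operatorname{Tr}\rho^2=\|\rho-\pi\|_2^2+1/d$. Substituting the two values of $M$ gives the stated rates. ∎

For larger $\varepsilon$ we also use an explicit channel, built from fermionic second quantization.

**Proposition IV.3.** *For $0<\varepsilon\le1$, we have $T^{\rm fix}_{\rm all}=O(d/\varepsilon^2)$.*

*Proof.* Let $f_1,\dots,f_d$ be fermionic annihilation operators on $\mathbb C^{2^d}$, and put $\Gamma(Y)=\sum_{a,b}Y_{ab}(2f_a^\dagger f_b-\delta_{ab}I)$. Diagonalizing $Y\in\mathsf H$ by a change of modes shows that
$$\operatorname{Tr}\Gamma(Y)=0,\qquad\|\Gamma(Y)\|_\infty=\|Y\|_1,\qquad\operatorname{Tr}[\Gamma(Y)^2]=2^d\|Y\|_2^2.$$
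Consider the map $Y\mapsto2^{-d}(\operatorname{Tr}[Y]I+t\,\Gamma(Y))$. At $t=1$ its Choi matrix is proportional to the positive block matrix $(f_a^\dagger f_b)_{a,b}$. By convexity, it is a channel for all $t\in[0,1]$. For $t=\varepsilon/3$ it is $\varepsilon$-QLDP, as above. Apply Lemma IV.1 to the $M=d^2$ matrices $\Gamma(E_i)$, for which $|v|^2=t^2\operatorname{Tr}\rho^2$. ∎

## V. Application to private learning theory

### A. Purity testing under a global channel

**Theorem V.1.** *Let $d\ge2$ and $0<\varepsilon\le1$. With universal constants, and with $\tilde\Theta$ as in Table I:*

*(a) $T^{\rm rand}_{\rm all}=\Omega(\sqrt d/\varepsilon^2)$. If $\varepsilon\le d^{-1/2}$, a fixed PPT channel attains this rate.*

*(b) $T^{\rm rand}_{\rm EB}=\Theta(\sqrt d/\varepsilon^2+d/\varepsilon^{3/2})$ and $T^{\rm fix}_{\rm EB}=\tilde\Theta(\sqrt d/\varepsilon^2+d^{3/2}/\varepsilon)$.*

*(c) $T^{\rm rand}_{\rm meas}=\Theta(d/\varepsilon^2)$ and $T^{\rm fix}_{\rm meas}=\tilde\Theta(d^{3/2}/\varepsilon^2)$.*

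*Proof.* For the upper bounds, use Theorem IV.2 with $\zeta=1/5$. Take $m=d$ in (a), $m=\min\{d,\lfloor1/\varepsilon\rfloor\}$ in (b), and $m=1$ in (c).

For the lower bounds, a successful tester has an acceptance gap of at least $1/3$ between $\pi$ and any ensemble of pure states. We have $\kappa\le2\varepsilon$, $\|Q\|_2^2\le\|Q\|_\infty\operatorname{Tr}Q$ and $\operatorname{Tr}Q\le\sqrt d\,\|W\|_2$. For the three classes in turn, Lemma III.1 therefore gives
$$\|Q\|_2=O(d^{3/2}\varepsilon^2),\qquad\|Q\|_2=O(d\varepsilon^{3/2}),\qquad\|Q\|_2=O(d\varepsilon^2).$$
The ensemble in Theorem III.2(a) does not depend on the channel, so its bound can be averaged over the draw. This gives the shared-randomness lower bounds $\sqrt d/\varepsilon^2$, $d/\varepsilon^{3/2}$ and $d/\varepsilon^2$. The first also applies to EB channels.

For fixed channels, Theorem III.2(b) and Lemma III.1(b),(c) give
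$$T^{\rm fix}_{\rm EB}\ge\frac{c\,d^{3/2}}{\varepsilon\log^{5/2}(2d)},\qquad T^{\rm fix}_{\rm meas}\ge\frac{c\,d^{3/2}}{\varepsilon^2\log^{5/2}(2d)}.\qquad∎$$

Since $1/d\le\varepsilon_d\le\min\{2/d,\,d^{-1/2}\}$, the optimal rate at the threshold is $\Theta(d^{5/2})$.

**Corollary V.2.** *For all $d\ge2$ and $0<\varepsilon\le1$,*
$$c\,(\varepsilon d)^{1/5}\le\frac{T^{\rm fix}_{\rm EB}}{T^{\rm fix}_{\rm all}}\le C(1+\varepsilon d).$$
*In particular, the ratio stays bounded if and only if $\varepsilon d$ does.*

*Proof.* The upper bound follows from Theorem V.1. If $\varepsilon\le d^{-1/2}$, the same theorem and $T^{\rm fix}_{\rm EB}\ge T^{\rm rand}_{\rm EB}$ bound the ratio below by $c(1+\sqrt{\varepsilon d})$.

If $\varepsilon>d^{-1/2}$, use Theorem IV.2(b) with $m=\lfloor\varepsilon^{-2}\rfloor$ together with Proposition IV.3. They give $T^{\rm fix}_{\rm all}=O(\min\{d^{3/2},d/\varepsilon^2\})$. Up to constants, the ratio is then at least
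$$\frac{\max\{1/\varepsilon,\ \varepsilon\sqrt d\}}{\log^{5/2}(2d)}\ge\frac{d^{1/4}}{\log^{5/2}(2d)}\ge c\,(\varepsilon d)^{1/5}.\qquad∎$$

*Remark.* For $C/d\le\varepsilon\le d^{-1/2}$ with $C$ large, the PPT channel in Theorem V.1(a) outperforms every EB channel with the same privacy. Its Choi state is therefore bound entangled.

### B. Bipartite product testing

In this task, the input is a pure state on $(\mathbb C^q)^{\otimes n}$. It is either a product across some nontrivial bipartition, or at trace distance at least $\eta$ from every such pure state [1].

**Theorem V.3.** *Let $n,q\ge2$, $0<\eta\le1/2$, $0<\varepsilon\le1$ and $D=q^{\lfloor n/2\rfloor}$. Under any $\varepsilon$-QLDP channel on the whole input, this task needs $\Omega(\sqrt D/\varepsilon^2)$ copies. If $\varepsilon\le D^{-1/2}$, then $O_\eta(n2^n\sqrt D/\varepsilon^2)$ copies suffice for some fixed $\varepsilon$-QLDP channel.*

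*Proof.* Let $d=q^n$. The distance of a pure state $\psi$ from the pure products across $S:S^c$ is $\sqrt{1-\|\psi_S\|_\infty}$, where $\psi_S$ is its marginal.

For the lower bound, let $T\le c\sqrt D/\varepsilon^2$. By Theorem III.2(a) and Lemma III.1(a), Haar-random inputs satisfy (3.3) for every $\varepsilon$-QLDP channel of input dimension at least $D$.

Take independent Haar-random states $\phi,\xi$ on the first $\lfloor n/2\rfloor$ systems and on the rest. Apply (3.3) first to $\mathcal N(\cdot\otimes\xi)$ for each $\xi$, then to $\mathcal N(I_D/D\otimes\cdot)$, and then to $\mathcal N$. The outputs for $\phi\otimes\xi$ and for a global Haar-random $\psi$, averaged over these ensembles, are within trace distance $3/50$.

For a cut with dimensions $a\le b$, we have $\mathbb E\operatorname{Tr}\psi_S^2=\frac{a+b}{ab+1}\le\frac12+d^{-1/2}$. Purity is $4$-Lipschitz on the unit sphere, so for large $d$ Lévy's lemma gives $\Pr(\operatorname{Tr}\psi_S^2>0.55)\le2e^{-cd}$. There are at most $d$ cuts, and $\sqrt{0.55}<3/4$. Thus, for large $d$, the state $\psi$ is $\frac12$-far from all bipartite products with probability at least $0.9$. A successful tester would have an acceptance gap of at least $1/3-0.1>3/50$, a contradiction.

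For bounded $d$, apply (3.1) separately to a product state and to a GHZ state, which is $\frac12$-far. Since $\langle\psi,Q\psi\rangle\le\kappa^2$, this gives $T=\Omega(\varepsilon^{-2})$, as required.

For the upper bound, the channel chooses a uniformly random nonempty set $S$ with $|S|\le n/2$. It embeds $\psi_S$ in $\mathbb C^D$, applies the channel of Theorem IV.2(b) with $m=D$ and $\zeta=\eta^2/3$, and also outputs $S$. This channel is $\varepsilon$-QLDP.

With high probability, the stated number of copies supplies $\Omega(n)$ independent runs of the estimator for every $S$, by a Chernoff bound. Taking medians makes all estimates correct simultaneously with probability at least $2/3$. In the product case, one of these purities equals $1$. In the far case, all are at most $1-\eta^2$. ∎

### C. Highly private local noise

**Corollary V.4.** *Let $\mathcal N=\mathcal N_1\otimes\dots\otimes\mathcal N_n$ be fixed, where each $\mathcal N_i$ is an $\varepsilon_q$-QLDP channel on $\mathbb C^q$. Purity testing from its outputs needs*
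$$T=\Omega\left(\frac{(3q^{3/2}/4)^n}{(n\log q)^{5/2}}\right).$$
*For qubits, this implies $T=\Omega(2.12^n)$.*

*Proof.* Each $\mathcal N_i$ is EB by the main theorem of [1], and (3.2) gives $\kappa_i\le\frac{q-1}{q^2-q+1}\le\frac13$. The form $Q+|I\rangle\langle I|$ is multiplicative under tensor products, so $I+W=\bigotimes_i(I+W_i)$. Lemma III.1(b) gives $\|W\|_2\le\prod_i\|I+W_i\|_2\le(4\sqrt q/3)^n$. Now apply Theorem III.2(b). ∎

## VI. Conclusion

At the entanglement-breaking threshold, private purity testing takes $\Theta(d^{5/2})$ copies. For fixed channels with $\varepsilon\le1$, the scale $\varepsilon\asymp1/d$ identified in [1] is also where preserving entanglement begins to save more than a constant factor.

Several questions remain open. For unrestricted channels with $d^{-1/2}\ll\varepsilon\le1$, our bounds do not match. With shared randomness, the rate there lies between $\sqrt d/\varepsilon^2$ and $d/\varepsilon$. We do not know whether the logarithm in Theorem III.2(b) is necessary, and we do not claim that Corollary V.4 or the dependence on $n$ in Theorem V.3 is optimal. Our lower bounds also do not cover channels chosen in response to earlier outputs.
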